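# Anonymous Totals Generically Reveal the Network and True Beliefs Unless Social Pressure Forces Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Interacting Pólya Urn model, agents with fixed private beliefs repeatedly declare binary opinions under pressure from their neighbors. Tang, Adler, Ajorlou and Jadbabaie showed that the beliefs can be recovered by an observer who knows the network and sees who declared what. We consider an observer who has neither kind of information and learns only *how many* agents declared 1 in each round. We construct an estimator with the following property. On every connected, undirected, weighted network with at least three agents, and for Lebesgue-almost every vector of biases, almost surely either the network approaches consensus or the estimator recovers the normalized edge weights, the biases and the beliefs, up to relabeling the agents. Its error after $t$ rounds is $O((\log t)^{-1/2+\delta})$ for every $\delta>0$. In the minimax sense this exponent cannot be improved in general, even with labeled data. The exception for consensus is necessary. On the complete graph with self-loops and mean bias $\lambda<1$, the totals determine the first $\lfloor 1/(1-\lambda)\rfloor$ moments of the biases and nothing more.

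## I. Introduction

People tend to say what those around them say, so public statements can be a poor guide to how a population will vote or buy. The *Interacting Pólya Urn model* of Jadbabaie, Makur, Mossel and Salhab [1] turns this into an estimation problem. Each of $n$ agents has a fixed *inherent belief*, 0 or 1, and a *bias parameter* measuring its strength. In every round she makes a random *declaration*, which imitates the past declarations of her neighbors but is tilted toward her belief. The goal is to infer the beliefs.

The available data are often aggregates. A poll reports how many people gave an answer, but not who they were or whom they listen to. Both omissions look fatal. An agent who declares 1 in 90% of rounds believes 1 if her neighbors do so in 80% of rounds, and believes 0 if they do so in 95%. Even counting the supporters of an opinion thus seems to require individual records and a map of the network.

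We show that, for generic biases and without consensus, both can be reconstructed from one sequence of totals.

### A. Background Literature

The study of aggregate data began in [1], for the complete graph and a common, known strength of bias. There, the long-run fraction of declarations equal to 1 determines the share of each belief unless the agents approach consensus. Tang, Adler, Ajorlou and Jadbabaie analyzed the dynamics on general undirected networks with heterogeneous biases [2]. They then proved that maximum likelihood recovers every bias, even under consensus [3]. Their estimators use the network and the labeled declarations, and they pose estimation from partial information as an open direction.

Inference about the network has been studied in other models, including DeGroot dynamics with stubborn agents [4], interacting reinforced processes [5], threshold dynamics [6], and two-layer models of private and public opinion [7]. In these works, opinions are attached to identified agents. We know of no earlier result that recovers the network of an interacting urn system from totals.

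Several of our tools are classical:

- the law of a sum of independent Bernoulli variables determines their parameters as the roots of a polynomial [8];
- least squares can be corrected for noise in the regressors [9];
- urn processes can be compared with differential equations [10], and their fluctuations obey laws of large numbers in logarithmic time [11];
- nonresonant nonlinear terms can be removed by Poincaré's normal form [12].

General consistency theorems for regression, such as that of Lai and Wei [13], do not suffice here, because the information can grow polynomially in some directions and only logarithmically in others. Least squares can fail in such designs [14].

### B. Contributions

1. **Recovery from totals (Theorem 1).** For every connected undirected weighted network with $n\ge3$ and almost every bias vector, the totals determine the normalized weights and all biases, up to relabeling, whenever consensus is not approached. In particular, they determine the true vote count. The estimator is explicit and uses no prior information about the network.
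2. **The rate (Proposition 2).** The exponent $1/2$ in our error bound is optimal in the minimax sense, even for labeled data, when the process converges almost surely to a regular equilibrium whose Jacobian has spectral radius below $1/2$.
3. **What consensus conceals (Theorem 2).** On the complete graph with self-loops and mean bias below 1, we determine exactly which pairs of populations the totals can separate. For example, a silent majority of 55% can be impossible to tell with certainty from a single dissenter.

## II. Model Description

### A. Graph Notation

A *network* is a connected undirected graph on $n\ge3$ agents, possibly with self-loops, with symmetric nonnegative weight matrix $A=(a_{ij})$. Let $\deg(i)=\sum_j a_{ij}$, and let $W$ have entries $w_{ij}=a_{ij}/\deg(i)$. The dynamics depend on $A$ only through $W$. We write $\lambda_{\max}$ for the spectral radius and $|\cdot|$ for the Euclidean norm of a vector or matrix. The function $v(x)=x(1-x)$ acts on vectors coordinatewise.

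### B. Inherent Beliefs, Declared Opinions and Totals

We use the model of [2], [3]. Agent $i$ has bias $\gamma_i>0$. Her inherent belief is $\phi_i=1$ if $\gamma_i>1$ and $\phi_i=0$ if $\gamma_i<1$. At each time $t\ge2$ she declares $\psi_i(t)\in\{0,1\}$. Given an initialization $b\in(0,1)^n$, put
$$N(t)=b+\sum_{\tau=2}^t\psi(\tau),\qquad \beta(t)=N(t)/t,$$
and define
$$F_i(x)=\frac{\gamma_i(Wx)_i}{\gamma_i(Wx)_i+1-(Wx)_i},\qquad q(t)=F(\beta(t)).$$
Conditionally on the history $\mathcal H_t$, the declarations $\psi_i(t+1)$ are independent, and $\psi_i(t+1)=1$ with probability $q_i(t)$. In terms of log-odds,
$$\operatorname{logit}F_i(x)=\log\gamma_i+\operatorname{logit}(Wx)_i. \tag{1}$$

The observer sees only the *totals*
$$S_t=\sum_{i=1}^n\psi_i(t).$$
We treat $n$ as known. When $\beta(t)$ has a limit in $(0,1)^n$, this costs nothing, since $n$ is eventually the largest total observed.

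### C. Consensus and Regular Equilibria

*Consensus* is approached if $\beta(t)\to\mathbf 0$ or $\beta(t)\to\mathbf 1$. An *equilibrium* is a fixed point of $F$. By connectivity, every equilibrium other than $\mathbf 0$ and $\mathbf 1$ is *interior*, meaning that it lies in $(0,1)^n$. Let $\Gamma=\operatorname{diag}(\gamma)$. We use the following results of [2] (see also [3, Sections I and II]).

- **(F1)** Almost surely, the distance from $\beta(t)$ to the set of equilibria tends to 0.
- **(F2)** If $\lambda_{\max}(\Gamma W)<1$, then $\beta(t)\to\mathbf 0$ almost surely. If $\lambda_{\max}(\Gamma W)$ and $\lambda_{\max}(\Gamma^{-1}W)$ both exceed 1, then almost surely consensus is not approached.

The Lyapunov proof of (F1) uses only the symmetry of $A$. We need (F2) only for the complete graph.

**Lemma 1.** *For any row-stochastic $W$ and any $p\in(0,1)^n$,*
$$DF(p)=\operatorname{diag}\!\left(\frac{v(F_i(p))}{v((Wp)_i)}\right)W,\qquad DF(p)\,v(p)\le v(F(p)). \tag{2}$$
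*If $W$ comes from a network and $p$ is an interior equilibrium with distinct coordinates, then $J=DF(p)$ is diagonalizable with real eigenvalues in $(-1,1)$.*

*Proof.* Differentiating (1) gives the formula. The inequality follows from $Wv(p)\le v(Wp)$, which is Jensen's inequality.

For a network, $J$ is a positive diagonal matrix times $A$, so it is similar to a symmetric matrix. Since $n\ge3$, some agent has two neighbors, and Jensen's inequality is strict in her row. Multiplying $Jv(p)\le v(p)$ by the positive left Perron vector of $J$ gives $\lambda_{\max}(J)<1$. ∎

**Definition 1.** Let $p$ be an interior equilibrium, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $J=DF(p)$, and put $\kappa_l=1-\lambda_l$. We call $p$ *regular* if:

- **(R1)** its coordinates are distinct;
- **(R2)** every eigenvalue larger than $1/2$ is simple;
- **(R3)** for every $\alpha\in\mathbb Z_{\ge0}^n$ we have $\alpha\cdot\kappa\ne1/2$, and $\alpha\cdot\kappa\neq\kappa_l$ whenever $\kappa_l<1/2$ and $\|\alpha\|_1\ge2$.

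Conditions (R2) and (R3) hold automatically when $\lambda_{\max}(J)<1/2$.

**Proposition 1.** *Fix a network. For Lebesgue-almost every $\gamma$, all interior equilibria are regular. For such $\gamma$ there are at most countably many equilibria, and almost surely either consensus is approached or $\beta(t)$ converges to a regular equilibrium.*

*Proof.* By (1), each $p\in(0,1)^n$ is an equilibrium for exactly one bias vector $\gamma(p)$. The map $p\mapsto\gamma(p)$ is smooth, so it suffices to show that the irregular $p$ form a null set. This is clear for (R1). For the other conditions, write
$$J=\operatorname{diag}(h)W,\qquad h_i(p)=v(p_i)/v((Wp)_i).$$

*The Jacobian determinant of $h(p)$ is not identically zero.* Put $p=sx$ with $x$ in the open simplex. Then
$$h_i=\frac{x_i(1-sx_i)}{(Wx)_i\,(1-s(Wx)_i)}$$
is analytic in $(s,x)$ for $|s|<1$. At $s=0$, the matrix $\operatorname{diag}(h)W$ has Perron eigenvalue 1 and Perron vector $x$. The Perron vector is a smooth function of $h$, so the restriction to $s=0$ has rank $n-1$.

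If the determinant vanished identically, the constant rank theorem would imply that every value taken near $(0,x)$ is also taken at a point with $s=0$. Then $\lambda_{\max}(J)=1$ for small $s>0$. This contradicts Lemma 1 when $x$ has distinct coordinates.

By analyticity, $h$ is therefore a local diffeomorphism outside a null set, so preimages of null sets are null. It remains to check (R2) and (R3) for almost every $h\in(0,\infty)^n$.

*Condition (R3).* Replacing $h$ by $sh$ multiplies all eigenvalues by $s$. The forbidden equalities become
$$\|\alpha\|_1-\tfrac12=s\,\alpha\cdot\lambda,\qquad \|\alpha\|_1-1=s(\alpha\cdot\lambda-\lambda_l).$$
Their left sides are nonzero. Each ray thus contains only countably many bad points, and Fubini's theorem applies.

*Condition (R2).* The multiplicity of an eigenvalue $\lambda>0$ is the corank of $A-\lambda\operatorname{diag}(\deg(i)/h_i)$. Suppose that $\Lambda$ is diagonal and $A-\Lambda$ has corank $k$. Being symmetric, $A-\Lambda$ has an invertible principal submatrix of order $n-k$. Its Schur complement vanishes, which expresses the remaining $k$ entries of $\Lambda$ as smooth functions of those $n-k$ entries. Hence the $\Lambda$ with $k\ge2$ lie in finitely many manifolds of dimension at most $n-2$. Their positive multiples form a null set.

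Finally, a regular equilibrium is isolated, since $I-J$ is invertible. So there are at most countably many equilibria. The limit set of $\beta(t)$ is connected because its steps tend to zero. By (F1), it is a single equilibrium. ∎

### D. Intuition for Decoding the Totals

The polynomial $\prod_i(x-\psi_i(t+1))$ is determined by the total. By conditional independence,
$$\mathbb E\left[x^{\,n-S_{t+1}}(x-1)^{S_{t+1}}\,\middle|\,\mathcal H_t\right]=\prod_{i=1}^n(x-q_i(t)).$$
Averaging over a block of rounds and taking roots therefore estimates the individual probabilities. If their limits are distinct, rank identifies the same agent from one block to the next.

The limits alone cannot reveal the network, since any $p$ is an equilibrium of any network for suitable biases. What matters is that the roots also follow each agent's *random fluctuations*, with an error uncorrelated with all the declarations. A chance excess of declarations by one agent shifts the later behavior of her neighbors. Each constant-factor increase in time supplies a new observation of this response.

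### E. Organization of Results

Section III defines the estimator and states the main theorem, which Section IV proves. Section V gives the lower bound on the rate. Section VI treats consensus.

## III. An Estimator for the Network and Bias Parameters

### A. Definition of the Estimator

Let $I_k=\{k^3,\dots,(k+1)^3-1\}$, and let $\ell_k$ be its size. Put $t_j=8^j$, which is a cube, and $\sigma=8^{-1/2}$.

**Definition 2 (Decoded proportions).** Let $\widehat q_k$ list, in increasing order, the real parts of the $n$ roots of
$$\frac1{\ell_k}\sum_{t\in I_k}x^{\,n-S_{t+1}}(x-1)^{S_{t+1}}.$$
Let $\widehat x_j$ be the vector $t_j^{-1}\sum_{1\le k<2^j}\ell_k\widehat q_k$, with coordinates clipped to $[0,1]$.

Let $e=(e_1,\dots,e_n)$ be the elementary symmetric polynomials in $n$ variables. The Jacobian $De(q)$ is invertible when $q$ has distinct coordinates, by the Vandermonde formula. For such $q\in(0,1)^n$, define
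$$R(q)=De(q)^{-1}\operatorname{Cov}_q(e(\psi))\,De(q)^{-\top}-\operatorname{diag}(v(q)),$$
where $\psi$ has independent Bernoulli$(q_i)$ coordinates. This will be the covariance of the decoding noise.

A *candidate* $\theta=(W',\gamma')$ consists of a row-stochastic matrix and a positive vector. Let $F_\theta$ be the corresponding map, and let $T_\theta$ be the time-$\log 8$ map of $\dot x=F_\theta(x)-x$.

**Definition 3 (Estimator).** At time $t$, let $m=\lfloor\log_8t\rfloor$ and $\widehat p=\widehat x_m$. Put $B_\theta=\sigma^{-1}DT_\theta(\widehat p)-\sigma I$. The estimator $(\widehat W(t),\widehat\gamma(t))$ minimizes
$$C_m(\theta)=\sum_{j=0}^{m-1}t_{j+1}\,\big|\widehat x_{j+1}-T_\theta(\widehat x_j)\big|^2-m\operatorname{tr}\!\big(B_\theta R(\widehat p)B_\theta^\top\big) \tag{3}$$
over the candidates satisfying $|F_\theta(\widehat p)-\widehat p|\le1/m$. Ties are broken measurably. If (3) is undefined or has no minimizer, the output is arbitrary.

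### B. The Main Result

**Theorem 1.** *Fix a network, biases and an initialization. Let $p$ be a regular equilibrium, and number the agents so that $p_1<\dots<p_n$. Almost surely on the event $\{\beta(t)\to p\}$,*
$$|\widehat W(t)-W|+|\widehat\gamma(t)-\gamma|=O\big((\log t)^{-1/2+\delta}\big)\quad\text{for every }\delta>0. \tag{4}$$
*Consequently, for every network and Lebesgue-almost every $\gamma$, almost surely either consensus is approached or (4) holds after a relabeling of the agents.*

**Corollary 1.** *Suppose that (4) holds and no $\gamma_i$ equals 1. Then for all large $t$:*

- *the edges are exactly the pairs with $\widehat w_{ij}(t)>(\log t)^{-1/4}$;*
- *$\phi_i=\mathbb I\{\widehat\gamma_i(t)>1\}$ for every $i$, so the true vote count is recovered exactly;*
- *if the observer also knows $W$, and $W$ has no nontrivial automorphism, then the permutation that best matches $\widehat W(t)$ to $W$ assigns each belief to the correct named agent.*

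The corollary is immediate from (4).

## IV. Consistency of the Estimator

We first write the process at the times $t_j$ as a nonlinear autoregression. We then show that $\widehat x_j$ observes it with uncorrelated noise. Next we separate slowly decaying transients from fluctuations. The transients determine the Jacobian on one subspace, and the fluctuations determine it on a complementary subspace.

### A. Preliminaries

Throughout this section, asymptotic statements hold almost surely on $\{\beta(t)\to p\}$, and their constants may be random. We use two abbreviations:

- $\widetilde O(a_j)$ means $O(a_jj^\delta)$ for every $\delta>0$;
- $\mathsf o_j$ means $O(c^j)$ for some $c\in(0,1)$.

We use the maximal Azuma–Hoeffding inequality and the following martingale strong law [15, Chapter 2]. A square-integrable martingale $M_t$ with predictable quadratic variation $V_t$ satisfies, almost surely,
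$$M_t=O\big(1+V_t^{1/2+\delta}\big)\quad\text{for every }\delta>0. \tag{5}$$

Define
$$\begin{aligned}
\varepsilon(t+1)&=\psi(t+1)-q(t),\\
\chi(t+1)&=e(\psi(t+1))-e(q(t))-De(q(t))\,\varepsilon(t+1),\\
\eta(t+1)&=De(p)^{-1}\chi(t+1).
\end{aligned}$$
Since $e$ is affine in each variable, $\chi$ is a linear combination of products of at least two distinct coordinates of $\varepsilon$. Conditional independence gives
$$\mathbb E[\eta(t+1)\mid\mathcal H_t]=0,\qquad \mathbb E[\eta(t+1)\varepsilon(t+1)^\top\mid\mathcal H_t]=0. \tag{6}$$
The conditional covariance of $\eta(t+1)$ is a polynomial in $q(t)$. By (6), it equals $R:=R(p)$ when $q(t)=p$.

Let $x_j=\beta(t_j)$ and $\mathcal G_j=\mathcal H_{t_j}$. Let $\theta^*=(W,\gamma)$ and $T=T_{\theta^*}$. Put
$$\xi_{j+1}=\sigma^{j+1}\!\!\sum_{t_j<t\le t_{j+1}}\!\!(t_{j+1}/t)^J\varepsilon(t),\qquad
\omega_{j+1}=\sigma^{j+1}\!\!\sum_{t_j<t\le t_{j+1}}\!\!\eta(t),\qquad
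\zeta_j=\sigma^j\sum_{t=2}^{t_j}\eta(t).$$
Then $\xi_j$ and $\omega_j$ are $(\mathcal G_j)$-martingale differences, and
$$\zeta_{j+1}=\sigma\zeta_j+\omega_{j+1}. \tag{7}$$
By Azuma–Hoeffding, $\xi_{j+1}$ and $\omega_{j+1}$ have uniformly bounded conditional fourth moments. Together with Borel–Cantelli, it also shows that $\xi_j,\omega_j,\zeta_j=\widetilde O(1)$.

**Lemma 2.**

*(a) For $t_j\le t\le t_{j+1}$, we have $|\beta(t)-p|\le C|x_j-p|+\widetilde O(\sigma^j)=\mathsf o_j$.*

*(b) $x_{j+1}=T(x_j)+\sigma^{j+1}(\xi_{j+1}+\mathsf o_j)$.*

*(c) Given $\mathcal G_j$, the vectors $\xi_{j+1}$ and $\omega_{j+1}$ are uncorrelated. Their covariances are $Q+\mathsf o_j$ and $(1-\sigma^2)R+\mathsf o_j$, where $Q$ is positive definite.*

*Proof.* We have
$$\beta(t+1)=\beta(t)+\frac{F(\beta(t))-\beta(t)+\varepsilon(t+1)}{t+1}.$$
Let $\varphi_s$ be the flow of $\dot x=F(x)-x$, and put $d(t)=\beta(t)-\varphi_{\log(t/t_j)}(x_j)$. The discrete Gronwall inequality gives
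$$\max_{t_j\le t\le t_{j+1}}|d(t)|\le C\max_{t_j\le t\le t_{j+1}}\Big|\sum_{t_j<\tau\le t}\frac{\varepsilon(\tau)}\tau\Big|+\frac C{t_j}.$$
By Azuma–Hoeffding, the right side is $\widetilde O(\sigma^j)$ and has conditional mean at most $C\sigma^j$.

The matrix $DT(p)=8^{J-I}$ has spectral radius below 1. So $T$ is a contraction near $p$ in a suitable norm, and $x_j-p=\mathsf o_j$. This proves (a).

We may now linearize at $p$:
$$d(t+1)=d(t)+\frac{(J-I)d(t)+\varepsilon(t+1)}{t+1}+\frac{\sigma^j\mathsf o_j}{t}.$$
Solving this recursion proves (b), since
$$\prod_{t<\tau\le t_{j+1}}\Big(I+\frac{J-I}{\tau}\Big)=(t_{j+1}/t)^{J-I}+O(1/t_j).$$

The cross-covariance in (c) vanishes by (6). Also $\mathbb E[\,|q(t)-p|\mid\mathcal G_j]\le C(|x_j-p|+\sigma^j)$ for $t_j\le t\le t_{j+1}$. Summing the one-step covariances gives (c), with
$$Q=\int_{1/8}^1s^{-J}\operatorname{diag}(v(p))\,(s^{-J})^\top ds\succ0.\qquad∎$$

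**Lemma 3.** *Let $\nu_j$ be a fixed linear function of $(\xi_j,\omega_j)$, with limiting conditional covariance $\Sigma$. Let $w_j$ be $\mathcal G_j$-measurable and satisfy $w_{j+1}=Lw_j+\nu_{j+1}+\mathsf o_j$ for a fixed matrix $L$. On the event that $w_j=\widetilde O(1)$,*
$$\sum_{j<m}w_j\xi_{j+1}^\top=\widetilde O(\sqrt m),\qquad \sum_{j<m}w_j\omega_{j+1}^\top=\widetilde O(\sqrt m), \tag{8}$$
*and $X_m=\sum_{j<m}w_jw_j^\top$ satisfies*
$$X_m-LX_mL^\top=m\Sigma+\widetilde O(\sqrt m). \tag{9}$$

*Proof.* The sums in (8) are martingales whose predictable variations are $\widetilde O(m)$ on this event. So (5) gives (8). By (5), the fourth-moment bound and Lemma 2(c),
$$\sum_{j<m}\nu_{j+1}\nu_{j+1}^\top=m\Sigma+\widetilde O(\sqrt m).$$
Expanding $w_{j+1}w_{j+1}^\top$ and summing over $j<m$ now gives (9). ∎

### B. Decoding Individual Proportions

**Lemma 4.** *We have $\widehat x_j=x_j+\sigma^j(\zeta_j+\mathsf o_j)$.*

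*Proof.* Let $q_k^0=q(k^3)$ and $\bar e_k=\ell_k^{-1}\sum_{t\in I_k}e(\psi(t+1))$. Up to signs, $\bar e_k$ lists the nonleading coefficients of the polynomial in Definition 2.

Since $\ell_k\sim3k^2$, we have $q(t)-q_k^0=O(1/k)$ on $I_k$. By Azuma–Hoeffding,
$$\bar e_k-e(q_k^0)=O\big(\sqrt{\log k}/k\big).$$
By (R1), taking ordered roots is a smooth inverse of $e$ near $e(p)$. Hence, for large $k$,
$$\widehat q_k=q_k^0+De(q_k^0)^{-1}\big(\bar e_k-e(q_k^0)\big)+O(k^{-2}\log k).$$
For $t\in I_k$,
$$e(\psi(t+1))-e(q_k^0)=De(q_k^0)(q(t)-q_k^0)+De(q(t))\varepsilon(t+1)+\chi(t+1)+O(k^{-2}).$$
Combining the last two displays gives
$$\ell_k\widehat q_k=\sum_{t\in I_k}\big[\psi(t+1)+\eta(t+1)+\eta'(t+1)\big]+O(\log k), \tag{10}$$
where
$$\eta'(t+1)=\big[De(q_k^0)^{-1}De(q(t))-I\big]\varepsilon(t+1)+\big[De(q_k^0)^{-1}-De(p)^{-1}\big]\chi(t+1).$$

Set $\eta'=0$ on blocks where $q_k^0$ lies outside a small fixed neighborhood of $p$. Then $\eta'$ is a bounded martingale difference. By Lemma 2(a), its two coefficient matrices are $O(t^{-c})$ for some $c>0$. By (5), its partial sums are $O(t^{1/2-c'})$ for some $c'>0$.

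Sum (10) over $k<2^j$. The remainders, together with the finitely many initial blocks, contribute $O(t_j^{1/3}\log t_j)$. Dividing by $t_j$ proves the claim, since clipping is eventually inactive. ∎

### C. Slow and Fast Modes

Let $U$ have as columns a basis $u_1,\dots,u_n$ of eigenvectors of $J$. The eigenvalues of $DT(p)$ are $\rho_l=8^{-\kappa_l}\in(0,1)$. Call $l$ *slow* if $\rho_l>\sigma$ and *fast* if $\rho_l<\sigma$. By (R3), every index is slow or fast.

Put $\bar\rho_l=\max(\rho_l,\sigma)$ and, in multi-index notation,
$$\mathcal I=\{\alpha\in\mathbb Z_{\ge0}^n:\bar\rho^{\,\alpha}>\sigma\}.$$
This set is finite, contains 0, and involves only slow indices.

If $\|\alpha\|_1\ge2$ and $\alpha\notin\mathcal I$, then $\bar\rho^{\,\alpha}<\sigma$. This is clear if $\alpha$ involves a fast index, and follows from (R3) otherwise. Call these monomials $y^\alpha$ *negligible*. Only finitely many $\bar\rho^{\,\alpha}$ exceed $\sigma/2$, so all negligible monomials satisfy $\bar\rho^{\,\alpha}\le\sigma_0$ for some $\sigma_0<\sigma$.

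We write $\mathcal N(y)$ for any quantity bounded by a constant times a finite sum of absolute values of negligible monomials. A Taylor remainder of high enough order is $\mathcal N(y)$.

**Lemma 5.** *There is a polynomial map $H$, with $H(p)=0$ and $DH(p)=U^{-1}$, such that $y_j=H(x_j)$ has the following properties.*

*(a) $\mathcal N(y_j)=\sigma^j\mathsf o_j$.*

*(b) $y_{j,l}=c_l\rho_l^j+\sigma^jz_{j,l}$ with $z_j=\widetilde O(1)$. The random amplitude $c_l$ is zero for fast $l$ and nonzero for slow $l$.*

*(c) Let $z_j^{\mathrm f}=\sum_{l\text{ fast}}z_{j,l}u_l$. Then (8) holds for $w_j=z_j^{\mathrm f}$ and for $w_j=\zeta_j$. Up to errors $\widetilde O(\sqrt m)$,*
$$\sum_{j<m}z_j^{\mathrm f}(z_j^{\mathrm f})^\top=mP,\qquad \sum_{j<m}\zeta_j\zeta_j^\top=mR,\qquad \sum_{j<m}z_j^{\mathrm f}\zeta_j^\top=0,$$
*where $P\succeq c\sum_{l\text{ fast}}u_lu_l^\top$ for some $c>0$.*

*Proof.* Start with the coordinates $y=U^{-1}(x-p)$, in which the linear part of $T$ is $\operatorname{diag}(\rho)$. Let $\alpha\in\mathcal I$ have degree at least 2. Replacing $y_l$ by $y_l+ay^\alpha$ changes the coefficient of $y^\alpha$ in the $l$th component of $T$ by $a(\rho^\alpha-\rho_l)$. All other changes have higher degree.

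We have $\rho^\alpha\ne\rho_l$, by (R3) if $l$ is slow and because $\rho^\alpha>\sigma$ if $l$ is fast. So these finitely many monomials can be removed in order of increasing degree. This produces $H$ with
$$H\circ T\circ H^{-1}(y)=\operatorname{diag}(\rho)y+\mathcal N(y)$$
near 0. By Lemma 2,
$$y_{j+1}=\operatorname{diag}(\rho)y_j+\sigma^{j+1}(U^{-1}\xi_{j+1}+\mathsf o_j)+\mathcal N(y_j). \tag{11}$$

*Part (a).* Let $g_l=\limsup_j|y_{j,l}|^{1/j}$, which is below 1 by Lemma 2(a). Let $s$ be the largest number in $(0,1]$ such that $g_l\le\bar\rho_l^{\,s}$ for all $l$. Then $\limsup_j|\mathcal N(y_j)|^{1/j}\le\sigma_0^s$, so (11) gives
$$g_l\le\max(\bar\rho_l,\sigma_0^s).$$
If $s<1$, the right side is strictly below $\bar\rho_l^{\,s}$ for every $l$, contradicting maximality. Thus $s=1$, which proves (a).

*Part (b).* The adapted process $w_j=\sigma^{-j}y_j$ now satisfies
$$w_{j+1,l}=(\rho_l/\sigma)\,w_{j,l}+(U^{-1}\xi_{j+1})_l+\mathsf o_j. \tag{12}$$
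For fast $l$, the recursion is stable, so $z_{j,l}=w_{j,l}=\widetilde O(1)$. For slow $l$, the limit $c_l=\lim_j(\sigma/\rho_l)^jw_{j,l}$ exists, and
$$z_{j,l}=-\sum_{k\ge1}(\sigma/\rho_l)^k\big[(U^{-1}\xi_{j+k})_l+\mathsf o_{j+k-1}\big]=\widetilde O(1).$$

On the event that $c_l=0$ for a slow $l$, we have $w_{j,l}=\widetilde O(1)$. Lemma 3 then applies to (12) and gives
$$\big(1-\rho_l^2/\sigma^2\big)\sum_{j<m}w_{j,l}^2=m\,(U^{-1}QU^{-\top})_{ll}+\widetilde O(\sqrt m).$$
The left side is nonpositive, while the right side tends to $+\infty$. So this event has probability zero.

*Part (c).* Apply Lemma 3 to the vector formed by the fast coordinates of $w_j$ and by $\zeta_j$, using (7) and (12). The matrix $L$ is diagonal with entries in $(0,1)$, so (9) gives
$$X_m=m\sum_{k\ge0}L^k\Sigma L^k+\widetilde O(\sqrt m).$$
By Lemma 2(c), $\Sigma$ is block diagonal. Its first block is positive definite and its second is $(1-\sigma^2)R$. This proves (c). ∎

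### D. Combining the Results

*Proof of Theorem 1.* The last assertion follows from the first and Proposition 1. We prove the first in four steps.

**Step 1: Residuals.** We have $\widehat p-p=\mathsf o_m$, so $\theta^*$ is feasible for large $m$. For any candidate, each $(W'\widehat p)_i$ lies between the extreme coordinates of $\widehat p$. By (1), the feasible candidates therefore eventually form a closed subset of a fixed compact set of candidates. In particular, a minimizer $\widehat\theta$ exists. All expansions below are uniform on this compact set.

Replacing $\widehat p$ by $p$ in the trace term changes (3) by $o(1)$. From now on we evaluate $B_\theta$ at $p$. By Lemmas 2 and 4 and equation (7),
$$r_j(\theta):=\sigma^{-j-1}\big(\widehat x_{j+1}-T_\theta(\widehat x_j)\big)=\xi_{j+1}+\omega_{j+1}-B_\theta\zeta_j+d_j(\theta)+\mathsf o_j, \tag{13}$$
where $d_j(\theta)=\sigma^{-j-1}(T-T_\theta)(x_j)$. The first term of (3) is $\sum_{j<m}|r_j(\theta)|^2$.

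The trace term is $O(m)$, and $C_m(\widehat\theta)\le C_m(\theta^*)=\widetilde O(m)$. Hence
$$\max_{j<m}|d_j(\widehat\theta)|=O(m). \tag{14}$$
Put $B=B_{\theta^*}$ and
$$\Delta=B-B_{\widehat\theta}=\sigma^{-1}D(T-T_{\widehat\theta})(p).$$

**Step 2: Slow directions.** Expand $\sigma^{-1}(T-T_{\widehat\theta})\circ H^{-1}$ at 0. The expansion consists of monomials with $\alpha\in\mathcal I$, linear terms in the fast coordinates, and $\mathcal N(y)$. Its linear part is $\Delta U$.

By Lemma 5(b), each $\alpha\in\mathcal I$ of degree at least 2 satisfies $y_j^\alpha=c^\alpha(\rho^\alpha)^j+\sigma^j\mathsf o_j$. Together with Lemma 5(a), this gives
$$d_j(\widehat\theta)=\sum_\tau G_\tau(\tau/\sigma)^j+\Delta Uz_j+\mathsf o_j. \tag{15}$$
Here $\tau$ ranges over the distinct values of $\rho^\alpha$ for $\alpha\in\mathcal I$, all of which exceed $\sigma$. The vectors $G_\tau$ do not depend on $j$. By (R2) and (R3), only the linear term in $y_l$ contributes to $\tau=\rho_l$. Thus
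$$G_{\rho_l}=c_l\,\Delta u_l\quad\text{for slow }l.$$

Suppose there are $k$ values of $\tau$. Apply (14) and (15) at $j=m-k,\dots,m-1$ and invert a fixed Vandermonde matrix. This yields
$$G_\tau(\tau/\sigma)^m=O(m)\quad\text{for every }\tau.$$
Since $c_l\ne0$, it follows that
$$\Delta u_l=\mathsf o_m\quad\text{for every slow }l. \tag{16}$$
Moreover, for $j<m':=m-\lceil(\log m)^2\rceil$, the sum over $\tau$ in (15) is $O(m^{-2})$. For these $j$, equation (13) becomes
$$r_j(\widehat\theta)=r_j^*+\Delta(\zeta_j+z_j^{\mathrm f})+\mathsf o_j+O(m^{-2}),\qquad r_j^*=\xi_{j+1}+\omega_{j+1}-B\zeta_j.$$

**Step 3: Fast directions.** The squared residuals with $m'\le j<m$ are nonnegative at $\widehat\theta$ and sum to $\widetilde O(1)$ at $\theta^*$. Also $r_j(\theta^*)=r_j^*+\mathsf o_j$. Therefore
$$\begin{aligned}
0\ge C_m(\widehat\theta)-C_m(\theta^*)\ge{}&\sum_{j<m'}\Big(|\Delta(\zeta_j+z_j^{\mathrm f})|^2+2\langle r_j^*,\Delta(\zeta_j+z_j^{\mathrm f})\rangle\Big)\\
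&-m\big[\operatorname{tr}(\Delta R\Delta^\top)-2\operatorname{tr}(BR\Delta^\top)\big]-\widetilde O(1).
\end{aligned}$$
The matrix sums in Lemma 5(c) do not involve $\widehat\theta$, and $\Delta$ is bounded. So the sum above equals
$$m'\big[\operatorname{tr}(\Delta(R+P)\Delta^\top)-2\operatorname{tr}(BR\Delta^\top)\big]+|\Delta|\,\widetilde O(\sqrt m).$$
The terms containing $R$ cancel up to $\widetilde O(1)$, leaving
$$m\operatorname{tr}(\Delta P\Delta^\top)\le|\Delta|\,\widetilde O(\sqrt m)+\widetilde O(1).$$
By (16) and the lower bound on $P$, we have $|\Delta|^2\le C\operatorname{tr}(\Delta P\Delta^\top)+\mathsf o_m$. Hence
$$|\Delta|=\widetilde O(m^{-1/2}). \tag{17}$$

**Step 4: Weights and biases.** Let $\widehat J=DF_{\widehat\theta}(p)$. Feasibility gives $F_{\widehat\theta}(p)=p+O(1/m)$. The $\widehat\theta$-orbit of $p$ thus stays within $O(1/m)$ of $p$ up to time $\log8$, and
$$DT_{\widehat\theta}(p)=8^{\widehat J-I}+O(1/m).$$

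By (2), $\lambda_{\max}(\widehat J)\le1+O(1/m)$. Since $\log8<\pi$, the matrix $(\widehat J-I)\log8$ is eventually the principal logarithm of $8^{\widehat J-I}$. The principal logarithm is smooth near $8^{J-I}$, so (17) gives $\widehat J-J=\widetilde O(m^{-1/2})$.

By (2), normalizing the rows of $\widehat J$ and $J$ gives $\widehat W$ and $W$. So $\widehat W-W=\widetilde O(m^{-1/2})$. Equation (1) at $x=p$ gives the same bound for $\widehat\gamma-\gamma$. Since $m=\lfloor\log_8t\rfloor$, this is (4). ∎

**Remark 1 (Sampled or noisy totals).** Suppose $n$ is known, and each total is seen only through a known memoryless channel with finitely many outputs and $n+1$ linearly independent output distributions. Examples include counting each declaration independently with a known positive probability, and adding bounded integer noise of known law.

The output $S'_t$ then has a function $g$ with $\mathbb E[g(S_t')\mid\psi(t)]=e(\psi(t))$. Use $g(S'_t)$ in place of $e(\psi(t))$ in the coefficients of the decoding polynomial, in $\chi$ and in $R$, and add the outputs to the filtration. Boundedness and (6) are preserved, so Theorem 1 holds with the same proof.

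## V. A Lower Bound on the Convergence Rate

The logarithmic rate is already forced by the dynamics, even for an observer who sees every labeled declaration.

**Proposition 2.** *Suppose that $\beta(t)\to p$ almost surely, where $p$ is regular and $\lambda_{\max}(J)<1/2$. Fix $\delta>0$. There are parameters $(W_t,\gamma_t)$ on the same undirected graph, with*
$$|W_t-W|\asymp(\log t)^{-1/2-\delta},$$
*such that the laws of the labeled history $\mathcal H_t$ under $(W,\gamma)$ and $(W_t,\gamma_t)$ have total variation distance tending to 0.*

*Proof.* Let $s=(\log t)^{-1/2-\delta}$. Choose an agent with at least two neighbors and multiply the weight of one of her edges by $1+s$. This defines $W_t$. Choose $\gamma_t$ so that $p$ remains an equilibrium.

By (1), the difference between the two models' log-odds at a state $x$ is $O(s)$ uniformly in $x$. It vanishes at $p$ and has gradient $O(s)$ near $p$, so it is $O(s|x-p|)$ everywhere. Bernoulli laws whose log-odds differ by $a$ have relative entropy at most $a^2/8$. The accumulated conditional relative entropy is therefore at most
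$$Cs^2\sum_{\tau<t}|\beta(\tau)-p|^2.$$
There are no slow modes, so Lemmas 2(a) and 5(b) bound the sum by $O((\log t)^{1+\delta})$. Hence the accumulated relative entropy tends to 0 almost surely under the original law $\mathbb P$.

Fix $a>0$. Consider a hybrid process that uses $(W_t,\gamma_t)$ until the next step would take this accumulated quantity above $a$, and then switches to $(W,\gamma)$. By the chain rule and Pinsker's inequality, its law is within $\sqrt{a/2}$ of $\mathbb P$. It agrees with the perturbed law until the switch. The distance in question is thus at most $\sqrt{2a}+\mathbb P(\text{switch by time }t)$. Let $t\to\infty$ and then $a\to0$. ∎

These hypotheses can be met on the complete graph with self-loops. Take distinct $p_i$, each close to 0 or 1, with both kinds present, and let $\gamma=\gamma(p)$. With $\bar p$ the mean of $p$, the radius $\lambda_{\max}(J)=n^{-1}\sum_iv(p_i)/v(\bar p)$ is small. The mean $\mu$ of an interior equilibrium is a zero of the strictly decreasing function
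$$\mu\mapsto\sum_i\frac{\gamma_i-1}{1+(\gamma_i-1)\mu}.$$
So $p$ is the only interior equilibrium. The signs at $\mu=0$ and $\mu=1$ show that both radii in (F2) exceed 1, and hence $\beta(t)\to p$ almost surely.

## VI. Limits of Estimation under Consensus

With labeled data and a known network, consensus does not prevent estimation [3]. With totals it can, even if the network is known.

Throughout this section $W=\mathbf 1\mathbf 1^\top/n$. Define
$$M_k(\gamma)=\frac1n\sum_i\gamma_i^k,\qquad \lambda=M_1(\gamma)=\lambda_{\max}(\Gamma W).$$
We assume $\lambda<1$, so consensus on $\mathbf 0$ is approached. The corresponding results for consensus on $\mathbf 1$ follow by replacing each $\gamma_i$ with $1/\gamma_i$. Fix the initialization, and let $\mathbb P_\gamma$ be the law of the infinite sequence of totals.

### A. Rate of Decay of Dissent

All agents see the same proportion $\mu(t)=X_t/(nt)$, where $X_t=\sum_iN_i(t)$. Its decay rate was found in [3] up to factors $t^{\pm\delta}$. We need the exact order to cover the case where $1/(1-\lambda)$ is an integer.

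**Lemma 6.** *Almost surely, $t^{1-\lambda}\mu(t)$ converges to a finite positive limit.*

*Proof.* The increments $S_{t+1}$ of $X_t$ are integers in $[0,n]$. Thus
$$\sum_t\frac{S_{t+1}}{X_t^2}\le n\sum_{k\ge0}(X_1+k)^{-2}<\infty.$$
It follows that $\log X_t-\sum_{\tau<t}S_{\tau+1}/X_\tau$ converges. Since $\operatorname{Var}(S_{t+1}\mid\mathcal H_t)\le\mathbb E[S_{t+1}\mid\mathcal H_t]$, the same bound shows that the martingale part of $\sum_{\tau<t}S_{\tau+1}/X_\tau$ is bounded in $L^2$. Therefore
$$\log X_t=\sum_{\tau<t}\frac{\lambda+O(\mu(\tau))}{\tau}+\text{a convergent sequence}.$$
By (F2), $\mu(t)\to0$, so $\mu(t)=t^{\lambda-1+o(1)}$. Then $\sum_\tau\mu(\tau)/\tau<\infty$, and $\log X_t-\lambda\log t$ converges. ∎

### B. The Moments That Remain Visible

**Theorem 2.** *Let $W=\mathbf 1\mathbf 1^\top/n$ and $\lambda=M_1(\gamma)<1$. Put $K=\lfloor1/(1-\lambda)\rfloor$.*

*(a) Each of $M_1(\gamma),\dots,M_K(\gamma)$ has a strongly consistent estimator based on the totals.*

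*(b) Let $\gamma'\in(0,\infty)^n$. If $M_k(\gamma')=M_k(\gamma)$ for all $k\le K$, then $\mathbb P_\gamma$ and $\mathbb P_{\gamma'}$ are mutually absolutely continuous. Otherwise they are mutually singular.*

*Proof.* Let $r_t=\mu(t)/(1-\mu(t))$, which is a function of the past totals. With $e_0=1$ and $e_k=0$ for $k>n$,
$$\mathbb P_\gamma(S_{t+1}=k\mid S_2,\dots,S_t)=\frac{e_k(\gamma)\,r_t^k}{\sum_{l=0}^ne_l(\gamma)\,r_t^l}. \tag{18}$$
By Lemma 6, almost surely
$$\sum_tr_t^k=\infty\iff k\le K. \tag{19}$$
By Newton's identities, $(e_1,\dots,e_k)$ and $(M_1,\dots,M_k)$ determine each other polynomially.

*Part (a).* Lévy's extension of the Borel–Cantelli lemma [15] states that the number of occurrences of adapted events is asymptotic to the sum of their conditional probabilities, whenever that sum diverges. Put $\widehat\mu(t)=(nt)^{-1}\sum_{\tau=2}^tS_\tau$, so that $\widehat\mu(t)/r_t\to1$. For $k\le\min(K,n)$, equations (18) and (19) give
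$$\frac{\#\{\tau<t:S_{\tau+1}=k\}}{\sum_{\tau<t}\widehat\mu(\tau)^k}\longrightarrow e_k(\gamma).$$
Newton's identities convert these into estimators of the moments.

*Part (b).* If all the $e_k$ agree, the two laws are equal. Otherwise, let $k$ be the first index at which they differ. Let $D_t$ be the sum of squared differences of the square roots of the two conditional distributions (18).

The two denominators have ratio $1+O(r_t^k)$. As $r_t\to0$, outcomes below $k$ contribute $O(r_t^{2k})$ to $D_t$, and outcomes above $k$ contribute $O(r_t^{k+1})$. Thus
$$D_t\sim\Big(\sqrt{e_k(\gamma)}-\sqrt{e_k(\gamma')}\Big)^2r_t^k.$$

We use the Kabanov–Liptser–Shiryaev criterion [16, Chapter VII, §6]. For laws $\mathbb P,\mathbb P'$ that are equivalent on every finite horizon, it states that $\mathbb P\ll\mathbb P'$ if $\sum_tD_t<\infty$ holds $\mathbb P$-almost surely, and that $\mathbb P\perp\mathbb P'$ if $\sum_tD_t=\infty$ holds $\mathbb P$-almost surely.

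If $k\le K$, then (19) gives singularity. If $k>K$, then $k\ge2$, so both populations have the same $\lambda$. The sum is then finite under both laws, which gives mutual absolute continuity. ∎

Mutually absolutely continuous laws have the same almost sure events. So no estimator can consistently recover, for both populations, a quantity on which they differ.

**Example.** Let $n=100$. In one population, 55 agents have bias $1.05$ and 45 have bias $0.05$. In another, one agent has bias $5.55$ and 99 have bias $0.55$. Both have mean $0.6$ and variance $0.2475$, and $K=2$. Opinion 1 wins a secret ballot 55–45 in the first population and loses 1–99 in the second. No procedure based on the entire sequence of totals names the winner almost surely in both.

This failure is not confined to a null set of biases.

**Corollary 2.** *Let $W=\mathbf 1\mathbf 1^\top/n$ with $n\ge3$, and let $k=\lceil\sqrt n\,\rceil$. There is a nonempty open set of bias vectors $\gamma$ with the following property. Exactly $n-k$ agents believe 1, yet $\mathbb P_\gamma$ is mutually absolutely continuous with $\mathbb P_{\gamma'}$ for some $\gamma'$ in which every agent believes 0.*

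*Proof.* Let the first $k$ entries of $\gamma^0$ be small and distinct, and let its other entries equal 1. Then $1/(1-\lambda)$ is close to $n/k\le k$. So $K\le k$ throughout a neighborhood of $\gamma^0$.

Take $\gamma$ near $\gamma^0$ with its last $n-k$ entries above 1, and replace each of these entries $\gamma_i$ by $2-\gamma_i$. The first $k$ power sums have an invertible Jacobian with respect to $k$ distinct variables. By the inverse function theorem, a small change in the first $k$ entries restores $M_1,\dots,M_k$. The resulting $\gamma'$ lies in $(0,1)^n$, and Theorem 2(b) applies. ∎

The exception for consensus in Theorem 1 therefore cannot be removed, whatever estimator is used.

## VII. Conclusion

On every connected undirected network with at least three agents, and for almost every choice of biases, anonymous totals reveal the network and all beliefs up to relabeling, provided consensus is not approached. The totals carry each agent's fluctuations, and the response to those fluctuations shows who listens to whom. Under consensus, simultaneous dissent becomes rare. On the complete graph with mean bias $\lambda<1$, only the first $\lfloor1/(1-\lambda)\rfloor$ moments of the biases remain visible.

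### A. Limitations and Future Work

Our results are asymptotic, with $n$ fixed. They show what the data determine, but they do not give a practical polling method. The rate is logarithmic, decoding is ill-conditioned when the $p_i$ are close, and (3) need not be convex.

Theorem 1 does not cover irregular equilibria, such as those in which a symmetry gives two agents the same limiting frequency. It would be interesting to know which quotient of the network the totals determine in that case.

Under consensus, our exact answer is for the complete graph and excludes the critical case $\lambda=1$. On other networks, fluctuations in the total may carry further information. Determining exactly what the totals reveal there remains open.

## References

[1] A. Jadbabaie, A. Makur, E. Mossel, and R. Salhab, "Inference in opinion dynamics under social pressure," *IEEE Trans. Automatic Control*, 2023. arXiv:2104.11172.

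[2] J. Tang, A. Adler, A. Ajorlou, and A. Jadbabaie, "Stochastic opinion dynamics under social pressure in arbitrary networks," arXiv:2308.09275.

[3] J. Tang, A. Adler, A. Ajorlou, and A. Jadbabaie, "Estimating true beliefs in opinion dynamics with social pressure," arXiv:2310.17171.

[4] H.-T. Wai, A. Scaglione, and A. Leshem, "Active sensing of social networks," *IEEE Trans. Signal and Information Processing over Networks*, vol. 2, 2016.

[5] G. Aletti, I. Crimaldi, and A. Ghiglietti, "Networks of reinforced stochastic processes: asymptotics for the empirical means," arXiv:1705.02126.

[6] D. Chistikov, L. Estrada, M. Paterson, and P. Turrini, "On the limits of PAC learning of networks from opinion dynamics," arXiv:2605.15033.

[7] X. Wu, G. Zhong, Y. C. Wang, and R. Niu, "Inferring private network structure from public opinions in two layer opinion dynamics," arXiv:2611.40460.

[8] J. Pitman, "Probabilistic bounds on the coefficients of polynomials with only real zeros," *J. Combinatorial Theory A*, vol. 77, 1997.

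[9] W. A. Fuller, *Measurement Error Models*. Wiley, 1987.

[10] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, Springer, 1999.

[11] M. Pelletier, "On the almost sure asymptotic behaviour of stochastic algorithms," *Stochastic Processes and their Applications*, vol. 78, 1998.

[12] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer, 1988.

[13] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, vol. 10, 1982.

[14] P. C. B. Phillips and T. Magdalinos, "Inconsistent VAR regression with common explosive roots," *Econometric Theory*, vol. 29, 2013.

[15] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[16] A. N. Shiryaev, *Probability*, 2nd ed. Springer, 1996.
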